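\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}

\title[Exact SOS Thresholds for Partition]{Exact Degree Thresholds \\ for Sum of Squares Refutations of Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, for every infeasible instance $a_1,\ldots,a_n$ of the partition problem, the exact degree at which sum of squares (SOS) relaxations begin to deduce new equations. For $d\le n$, the relaxation of degree $2d$ forces an equation beyond the multiples of $\sum_i a_ix_i=0$ if and only if some $d$ of the numbers outweigh all the others. The proof uses an explicit dual functional whose positivity follows from counting signs. It extends the Grigoriev--Laurent theorem from equal to arbitrary weights with no loss in degree. We then characterize the instances refuted by the basic SOS relaxation, which solves an open problem of Ahmadi and Hall: they are those for which the two largest numbers outweigh the rest at every stage of the Karmarkar--Karp differencing heuristic. One level higher, instances with an odd sum already simulate the SOS hierarchy of an NP-complete constraint satisfaction problem. Finally, we prove an upper bound on the refutation degree. It identifies all hardest instances of odd length, and it gives the exact degree whenever two thirds of the numbers are equal to the largest one.
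\end{abstract}

\maketitle

\section{Introduction}

Sum of squares (sos) relaxations~\cite{Las,Par} turn questions about polynomial inequalities into semidefinite programs. Their power and their cost are both governed by the degree of the polynomials involved, so one would like to know which degree a given instance needs. Exact answers are rare, and they usually depend on a large group of symmetries. In this paper we give exact answers for the partition problem, where a typical instance has no symmetry among its variables.

A list $a=(a_1,\ldots,a_n)$ of nonnegative numbers is a \emph{feasible} instance of partition if the linear form $\ell(x)=\sum_i a_ix_i$ has a zero in $\{\pm1\}^n$. Infeasibility is the same as positivity on $\R^n$ of the quartic
$$p_a(x)=\sum_i(x_i^2-1)^2+\ell(x)^2.$$
Ahmadi and Hall~\cite{AH} call $a$ \emph{$r$-sos-refutable} if $(p_a-\epsilon)(1+\sum_ix_i^2)^r$ is sos for some $\epsilon>0$, and \emph{sos-refutable} if this holds with $r=0$. They found that many integer instances with an odd sum, although obviously infeasible, are not sos-refutable. They left two problems open. The first is to characterize these instances. The second is to decide whether the least $r$ that refutes a list of $n$ ones, $n$ odd, must grow with $n$.

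The case of equal weights is well understood on the hypercube. Grigoriev~\cite{Gri} and Laurent~\cite{Lau} showed that for odd $n$ the equation $\sum_ix_i=0$ has no sos refutation of degree $n-1$, and matching upper bounds appear in~\cite{FSP,LPWY}. The lower bound has been reproved several times~\cite{BGP,KLM,LPWY,Pot,KM}, and unweighted knapsack constraints are still being studied~\cite{KSZ}. Each of these proofs uses invariance under permutations of the variables. The more general constructions in~\cite{BK,Kun} recover the bound in degree four, and in an approximate form up to degree of order $\log n/\log\log n$, respectively.

Call a set of indices \emph{heavy} if the corresponding numbers add up to more than half of the total. Our main results are as follows.
\begin{enumerate}
\item If an infeasible instance has no heavy set of size at most $d$, then sos reasoning of degree $2d$ on the hypercube does not refute it. Indeed, it derives no equation of degree at most $d$ other than the multiples of $\ell$. A heavy set of size $d$ always yields such an equation (Theorem~\ref{thm:main}).
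\item Repeatedly replace the two largest numbers by their difference, as in the heuristic of Karmarkar and Karp~\cite{KK}. The instance is sos-refutable if and only if every list produced has a heavy set of size at most two (Theorem~\ref{thm:kk}). This solves the first problem of~\cite{AH}.
\item A heavy set in a prescribed position of the sorted list guarantees a refutation (Theorem~\ref{thm:upper}). Together with (1), this gives the exact degree for large families of instances. For $n\ge3$ odd, the least $r$ in the second problem of~\cite{AH} is $(n-3)/2$, and we find all instances of length $n$ that are equally hard.
\end{enumerate}

A small case shows the main idea. Take five numbers with total $T$, any two of which sum to less than $T/2$. Let $v_S$ be the sign vector whose entries equal to $-1$ are indexed by $S$. For an even polynomial $f$, put
$$\Lambda(f)=\frac{f(v_\emptyset)}{T}-\sum_i\frac{f(v_{\{i\}})}{T-2a_i}+\sum_{i<j}\frac{f(v_{\{i,j\}})}{T-2a_i-2a_j}.$$
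The denominators are the values of $\ell$, and one checks that $\Lambda(\ell g)=0$ for every cubic form $g$. In particular $\Lambda(p_a)=0$. Now view $\Lambda(q^2)$ as a diagonal quadratic form in the sixteen values of $q$. It has \emph{five} negative coefficients. There are also \emph{five} independent quadratics, $\ell x_1,\ldots,\ell x_5$, that are orthogonal to every homogeneous quadratic, themselves included. A homogeneous quadratic $q$ with $\Lambda(q^2)<0$ would extend them to a six-dimensional space on which the form is nonpositive, which five negative coefficients do not allow. Hence $\Lambda$ is nonnegative on these squares, and no eigenvalue had to be computed. For five ones, $\Lambda/\Lambda(1)$ takes the value $-\frac14$ on $x_1x_2$ and $\frac38$ on $x_1x_2x_3x_4$. These are the entries of the $21\times21$ matrix displayed in~\cite[Section~5.1]{AH}. We will see that the two counts agree for every $n$ and in every degree.

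\subsection{Organization of this paper}
Section~\ref{sec:prelims} fixes notation and translates $r$-sos-refutability into a question about functionals on the hypercube. It also shows that no sos multiplier does better than the one in~\cite{AH}. In Section~\ref{sec:functional}, we build our functional and prove the threshold theorem. Section~\ref{sec:four} characterizes sos-refutable instances and explains what changes for $r\geq1$. Section~\ref{sec:higher} contains the upper bound, the resulting degree formulas, and two open problems.

\section{Preliminaries}\label{sec:prelims}

Instances may have arbitrary nonnegative real entries. For $S\subseteq[n]=\{1,\ldots,n\}$ we write $a(S)=\sum_{i\in S}a_i$ and $x_S=\prod_{i\in S}x_i$, and we set $T=a([n])$. Thus $\ell(v_S)=T-2a(S)$, and $S$ is heavy when $a(S)>T/2$. The least size of a heavy set is denoted by $\eta(a)$, with $\eta(a)=\infty$ if $T=0$.

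Every function on $\{\pm1\}^n$ is a unique linear combination of the monomials $x_S$. Let $P_d$ be the span of those with $|S|\le d$, and let $V_d$ be the span of those with $|S|\le d$ and $|S|\equiv d \pmod 2$. Both spaces are zero for $d<0$, and $P_d=V_d\oplus V_{d-1}$. We use three elementary facts.
\begin{itemize}
\item[(F1)] We have $\sum_x x_{[n]}F(x)f(x)=0$ for all $f\in P_j$ if and only if $F\in P_{n-j-1}$. This follows from orthogonality of the monomials.
\item[(F2)] If $f\in P_j$ vanishes at all $v_S$ with $|S|\le j$, then $f=0$. To see this, expand $f$ in the variables $z_i=(1-x_i)/2$ and consider a monomial of least degree.
\item[(F3)] If $j\le n-2$ and $x_if\in P_j$ for all $i$, then $f\in P_{j-1}$. Indeed $f\in P_{j+1}$, so each monomial of $f$ misses some $x_i$, and multiplication by this $x_i$ raises its degree.
\end{itemize}

\subsection{Pseudo-partitions}

A \emph{pseudo-expectation of level $d$} is a linear map $E:P_{2d}\to\R$ with $E(1)=1$ and $E(q^2)\geq0$ for all $q\in P_d$. Its \emph{kernel} is
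$$K(E)=\{q\in P_d \mid E(q^2)=0\}.$$
By the Cauchy--Schwarz inequality, $K(E)$ is a subspace and $E(qf)=0$ for $q\in K(E)$ and $f\in P_d$. More generally, for $j\le d$,
\begin{equation}\label{eq:kernel}
q\in K(E)\cap P_j \quad\Longrightarrow\quad E(qf)=0 \ \text{ for all } f\in P_{2d-j}.
\end{equation}
The reason is that a monomial in $P_{2d-j}$ factors as $x_Ix_J$ with $|I|\le d-j$ and $|J|\le d$, and $qx_I\in K(E)$ because $(qx_I)^2=q^2$.

\begin{definition}
A \emph{pseudo-partition} of $a$ of level $d\geq1$ is a pseudo-expectation $E$ of level $d$ with $\ell\in K(E)$. We denote by $\lev(a)$ the least $d\geq1$ for which there is none, and put $\lev(a)=\infty$ if there is no such $d$.
\end{definition}

Pseudo-partitions are the feasible points of the degree-$2d$ moment relaxation of the equation $\ell=0$ on the hypercube. They restrict to lower levels, so they exist exactly for $d<\lev(a)$. A feasible instance has $\lev(a)=\infty$.

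For nonempty $S$ and $i\in S$, let $g_S=\prod_{j\in S\setminus\{i\}}(x_i+x_j)/2$. This element of $P_{|S|-1}$ equals $x_i^{|S|-1}$ if $x$ is constant on $S$ and is zero otherwise. In particular, it does not depend on $i$.

\begin{lemma}\label{lem:heavy}
Let $E$ be a pseudo-expectation of level $d$ with $\sum_jc_jx_j\in K(E)$. If $|S|\le d$ and $\gamma:=\sum_{j\in S}c_j-\sum_{j\notin S}|c_j|>0$, then $g_S\in K(E)$.
\end{lemma}

\begin{proof}
Fix $i\in S$ and write $c_j=\theta_j|c_j|$ with $\theta_j=\pm1$. On the hypercube,
$$x_ig_S^2\sum_jc_jx_j=\gamma g_S^2+\frac12\sum_{j\notin S}|c_j|\big(g_S\cdot(x_i+\theta_jx_j)\big)^2.$$
By (\ref{eq:kernel}), $E$ vanishes on the left side. It is nonnegative on each term on the right, so $E(g_S^2)=0$.
\end{proof}

The next lemma applies the standard conditioning of pseudo-expectations (see, e.g.,~\cite{KMN}) to the sum-or-difference branching used by Korf~\cite{Kor}.

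\begin{lemma}\label{lem:merge}
Let $a^+$ and $a^-$ be obtained from $a$ by replacing two entries $a_i\geq a_j$ with the single entry $a_i+a_j$ and $a_i-a_j$, respectively. Then
$$\max\{\lev(a^+),\lev(a^-)\}\le\lev(a)\le\max\{\lev(a^+)+1,\lev(a^-)\}.$$
\end{lemma}

\begin{proof}
Substituting $x_j=\pm x_i$ and then applying a pseudo-partition of $a^\pm$ gives a pseudo-partition of $a$ of the same level. This proves the first inequality.

For the second, let $E$ be a pseudo-partition of $a$ of level $d\geq2$, and let $g=x_i+x_j$. If $g\in K(E)$, then $\ell-a_jg\in K(E)$. Hence the restriction of $E$ to functions not involving $x_j$ is a pseudo-partition of $a^-$ of level $d$. Otherwise, $f\mapsto E(g^2f)/E(g^2)$ is a pseudo-expectation of level $d-1$. Its kernel contains $\ell$ by (\ref{eq:kernel}), and it contains $x_i-x_j$ because $g\cdot(x_i-x_j)=0$. It therefore contains $\ell+a_j(x_i-x_j)$, and we obtain a pseudo-partition of $a^+$ of level $d-1$.
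\end{proof}

\subsection{Multipliers}

Refutability is defined by an identity on all of $\R^n$, but it is decided on the hypercube with no loss in degree. Moreover, the choice of multiplier is immaterial.

\begin{theorem}\label{thm:equiv}
For an instance $a$ and an integer $r\geq0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\lev(a)\le r+2$;
\item[(ii)] $a$ is $r$-sos-refutable;
\item[(iii)] $s\cdot(p_a-\epsilon)$ is sos for some $\epsilon>0$ and some nonzero sos polynomial $s$ of degree at most $2r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $d=r+2$ and $\rho=1+\sum_ix_i^2$. Clearly (ii) implies (iii).

Suppose that (ii) fails. The cone of sos polynomials of degree at most $2d$ is closed. So for each $k\ge1$ there is a linear functional $L_k$ on polynomials of degree at most $2d$ that is nonnegative on squares and satisfies $L_k(p_a\rho^r)<L_k(\rho^r)/k$. The polynomial $\rho^d$ is a positive combination of the squares of all monomials of degree at most $d$. We may therefore normalize $L_k(\rho^d)=1$, and the sequence is then bounded. A limit point $L$ is nonnegative on squares, with $L(\rho^d)=1$ and $L(p_a\rho^r)=0$.

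Expanding $p_a\rho^r$, we see that $L$ vanishes on $\ell^2$ and on the square of $(x_i^2-1)x^\alpha$ for every monomial $x^\alpha$ of degree at most $r$. By Cauchy--Schwarz, $L((x_i^2-1)f)=0$ whenever $\deg f\le r+d=2d-2$. Hence $L(f)$ depends only on the values of $f$ on the hypercube. In particular $L(1)=(n+1)^{-d}$, and $L/L(1)$ is a pseudo-partition of level $d$. Thus (i) implies (ii).

Finally, suppose that (iii) holds and that $E$ is a pseudo-partition of level $d$. We translate the hypercube, a device taken from~\cite[Theorem~4.1]{BGP}. The polynomial $u\mapsto E(s(x+u))$ is nonnegative and has the same top-degree part as $s$. It is therefore positive at some arbitrarily small vectors $u$. On the hypercube,
$$p_a(x+u)=\ell(x)^2+e_u(x),\qquad e_u(x)=\sum_i(4u_i^2+4u_i^3x_i+u_i^4)+2\ell(u)\ell(x)+\ell(u)^2.$$
For small $u$, the affine function $\epsilon/2-e_u$ is a nonnegative combination of $1$ and the functions $1\pm x_i=\frac12(1\pm x_i)^2$. Also $E(s(x+u)\ell^2)=0$ by (\ref{eq:kernel}). For a suitable $u$ we get
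$$0\le E\big(s(x+u)(p_a(x+u)-\epsilon)\big)\le-\frac\epsilon2\,E(s(x+u))<0.$$
This contradiction shows that (iii) implies (i).
\end{proof}

\section{Building dual functionals}\label{sec:functional}

By (\ref{eq:kernel}), the kernel of every pseudo-partition of level $d$ contains $\ell P_{d-1}$. Any further function common to all these kernels is a new equation that the relaxation has deduced. Our main theorem says exactly when there is no such equation.

\begin{theorem}\label{thm:main}
Let $a$ be infeasible and let $1\le d\le n$. There is a pseudo-partition $E$ of level $d$ with $K(E)=\ell P_{d-1}$ if and only if $d<\eta(a)$. In that case one may take $E=\Lambda/\Lambda(1)$, where
\begin{equation}\label{eq:Lambda}
\Lambda(f)=\sum_{|S|\le d}\frac{w_S}{T-2a(S)}\cdot\frac{f(v_S)+f(-v_S)}{2},\qquad w_S=(-1)^{d-|S|}\binom{n-d-1-|S|}{d-|S|}.
\end{equation}
In particular, $\lev(a)\geq\eta(a)$ for every instance $a$.
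\end{theorem}

\subsection{A linear relation on a Hamming ball}

The weights $w_S$ do not depend on the instance. They are chosen to satisfy the following identity.

\begin{lemma}\label{lem:relation}
If $n\geq2d+1$, then $\sum_{|S|\le d}w_Sf(v_S)=0$ for all $f\in V_{2d-1}$.
\end{lemma}

\begin{proof}
Let $R(t)=\prod_{j=d+1}^{n-d-1}(j-t)$, a polynomial of degree $n-2d-1$. Since $|S|$ is an affine function of $v_S$, the function $v_S\mapsto R(|S|)f(v_S)$ lies in $P_{n-2}$. By (F1),
$$\sum_{S\subseteq[n]}(-1)^{|S|}R(|S|)f(v_S)=0.$$
The terms with $d<|S|<n-d$ vanish. As $f$ is odd and $R(n-t)=(-1)^{n-1}R(t)$, a set and its complement contribute equally. So the terms with $|S|\le d$ sum to zero. For these, $(-1)^{|S|}R(|S|)=(-1)^d(n-2d-1)!\,w_S$.
\end{proof}

\subsection{Positivity by counting signs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that $d<\eta(a)$. Since $a$ is infeasible, no set has weight exactly $T/2$. Hence $\ell(v_S)>0$ for all $|S|\le d$. Also $n\geq2d+1$, as otherwise $[n]$ would split into two sets of size at most $d$, one of which would be heavy. In particular, no $w_S$ is zero.

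Let $B=\{v_S : |S|\le d\}$. By (F2), we may regard $P_d$ as a subspace of the space $\R^B$ of functions on $B$. Equip $\R^B$ with the symmetric bilinear form
$$\langle f,g\rangle=\sum_{|S|\le d}\frac{w_S}{\ell(v_S)}f(v_S)g(v_S).$$
The coefficient indexed by $S$ is positive if $|S|\equiv d \pmod 2$ and negative otherwise. The sets with a negative coefficient are precisely those that index the monomials of $V_{d-1}$. So the form is positive definite on a coordinate subspace $H$ of codimension $m:=\dim V_{d-1}$.

Let $Z=\ell V_{d-1}$. This is a subspace of $V_d$, and it has dimension $m$ because $\ell$ has no zero on the hypercube. For $h\in V_{d-1}$ and $f\in V_d$ we have $hf\in V_{2d-1}$, so Lemma~\ref{lem:relation} gives
$$\langle\ell h,f\rangle=\sum_{|S|\le d}w_S\,h(v_S)f(v_S)=0.$$
Thus $Z$ is orthogonal to $V_d$. We claim that
\begin{equation}\label{eq:positive}
\langle f,f\rangle>0\quad\text{for all } f\in V_d\setminus Z.
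\end{equation}
If this failed for some $f$, the form would be nonpositive on $Z+\R f$. That space has dimension $m+1$, so it contains a nonzero vector of $H$, a contradiction.

We have $\dim V_d-m=\sum_{j\le d}(-1)^{d-j}\binom nj=\binom{n-1}{d}>0$. Hence some monomial $x_I\in V_d$ lies outside $Z$, and $\Lambda(1)=\langle x_I,x_I\rangle>0$. Next, write $q\in P_d$ as $f+g$ with $f\in V_d$ and $g\in V_{d-1}$. The even part of $q^2$ is $f^2+g^2$, and $x_ig\in V_d$ for every $i$. Therefore
$$\Lambda(q^2)=\langle f,f\rangle+\langle x_ig,x_ig\rangle\geq0\qquad(i=1,\ldots,n).$$
If $q\in\ell P_{d-1}$, then $f$ and $x_ig$ lie in $Z$ and $\Lambda(q^2)=0$. Conversely, if $\Lambda(q^2)=0$, then (\ref{eq:positive}) shows that $f/\ell$ and all the functions $x_ig/\ell$ lie in $V_{d-1}$. By (F3), $g/\ell\in P_{d-2}$, so $q\in\ell P_{d-1}$. Thus $\Lambda/\Lambda(1)$ is a pseudo-partition with the required kernel.

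Assume now that $\eta(a)\le d\le n$, and choose a heavy set $S$ of size $d$. By Lemma~\ref{lem:heavy}, $g_S$ lies in the kernel of every pseudo-partition of level $d$. Wherever $x$ is constant on $S$, both $x_Sg_S$ and the sign of $\ell$ are equal to that constant. Hence $x_Sg_S/\ell=g_S^2/|\ell|$, which has positive average over the hypercube. This average is the coefficient of $x_S$ in $g_S/\ell$. So $g_S\notin\ell P_{d-1}$.
\end{proof}

\subsection{Quotients of sums of squares}

Following Blekherman, Gouveia and Pfeiffer~\cite{BGP}, we say that a quadratic function $f$ on the hypercube is \emph{$d$-rsos} if $sf=\sigma$, where $s\neq0$ is a sum of squares from $P_{d-1}$ and $\sigma$ is a sum of squares from $P_d$.\footnote{Here $s$ may vanish on part of the hypercube. Unlike condition (iii) of Theorem~\ref{thm:equiv}, such an identity need not certify infeasibility.} They used representations of the symmetric group to find the least such $d$ for the quadratic attached to equal weights. Knowing the kernel lets us find it for all weights.

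\begin{corollary}\label{cor:rsos}
Let $a$ be infeasible. Then $\ell^2-\epsilon$ is $d$-rsos for some $\epsilon>0$ if and only if $d\geq\eta(a)$.
\end{corollary}

\begin{proof}
Let $S$ be a heavy set of size $\eta(a)$, let $i\in S$, and put $\gamma=2a(S)-T$ and $t=\sum_{j\notin S}a_j(x_i+x_j)$. Where $g_S\neq0$ we have $\ell=\gamma x_i+t$. Hence
$$g_S^2\,(\ell^2-\gamma^2)=g_S^2\Big(t^2+\gamma\sum_{j\notin S}a_j(x_i+x_j)^2\Big),$$
which proves one direction.

For the other, take an identity $s\cdot(\ell^2-\epsilon)=\sigma$ with $d$ minimal, and suppose that $d<\eta(a)$. The functional of Theorem~\ref{thm:main} gives $E(\sigma)+\epsilon E(s)=E(s\ell^2)=0$. So each function squared in $\sigma$ or in $s$ lies in $K(E)=\ell P_{d-1}$. If $q$ is one of those in $s$, then every $x_iq$ lies in $K(E)$ too, and $q\in\ell P_{d-2}$ by (F3). For $d=1$ this contradicts $s\ne0$. For $d>1$, dividing the identity by $\ell^2$ contradicts minimality.
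\end{proof}

\begin{remark}
We close this section by placing the argument among earlier ones. For $d=1$, the existence of a pseudo-partition is the classical fact that a polygon with sides $a_i$ exists when no side is longer than the sum of the others; see~\cite{DP} for its semidefinite form. For $n$ ones with $n$ odd, $\eta(a)=(n+1)/2$ and we recover the theorem of Grigoriev and Laurent.

Lemma~\ref{lem:relation} is a relation of Cayley--Bacharach type. Blekherman~\cite{Ble} used such relations to build functionals that are nonnegative on squares and have one negative weight. A count of the signs of the weights appears in~\cite[Lemma~2.2]{BGP} as a \emph{necessary} condition for positivity. In our setting there are many negative weights, and the count becomes \emph{sufficient} because division by $\ell$ supplies exactly as many null vectors.
\end{remark}

\section{Sos-refutable instances}\label{sec:four}

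The differencing heuristic of Karmarkar and Karp~\cite{KK} starts from $a^{(n)}=a$. For $k=n,\ldots,2$, it forms the list $a^{(k-1)}$ by replacing the two largest entries of $a^{(k)}$ with their nonnegative difference. Each step commits two numbers to opposite sides of the partition. When these two numbers outweigh the rest, that choice is forced. It turns out that the sos relaxation succeeds only when the whole run is forced.

\begin{theorem}\label{thm:kk}
An instance $a$ is sos-refutable if and only if each of the lists $a^{(n)},\ldots,a^{(1)}$ has a heavy set of size at most two. In particular, a list of positive integers with an odd sum fails to be sos-refutable if and only if, at some stage of the differencing heuristic, the two largest numbers add up to less than the sum of the others.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:equiv}, $a$ is sos-refutable exactly when $\lev(a)\le2$. If $\eta(a^{(k)})>2$ for some $k$, then Lemma~\ref{lem:merge} and Theorem~\ref{thm:main} give
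$$\lev(a)\geq\lev(a^{(k)})\geq\eta(a^{(k)})>2.$$

Suppose instead that $\eta(a^{(k)})\le2$ for all $k$. Any list with a heavy singleton $S$ has level $1$, since Lemma~\ref{lem:heavy} would place $g_S=1$ in the kernel of a pseudo-partition. This applies to $a^{(1)}$. For $k\geq2$, it also applies to the list obtained from $a^{(k)}$ by adding its two largest entries. Lemma~\ref{lem:merge} now gives $\lev(a^{(k)})\le\max\{2,\lev(a^{(k-1)})\}$, and $\lev(a)\le2$ follows by induction.

For the last statement, note that differencing preserves the parity of the total. If the total is odd, no list is zero and no set has exactly half of the weight.
\end{proof}

With a heap, the test takes $O(n\log n)$ arithmetic operations and comparisons. It replaces a semidefinite program whose matrix variable has order $\Theta(n^2)$. Table~\ref{tab:runs} shows four runs. The first two agree with the findings of~\cite{AH}. The third is the example of an infeasible instance given there. The fourth shows that the obstruction may appear only after differencing.

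\begin{table}[h]
\small
\begin{tabular}{|l|c|}
\hline
Run of the heuristic & sos-refutable\\
\hline
$(2,2,1,1,1)\to(1,1,1,0)\to(1,0,0)\to(1,0)\to(1)$ & yes\\
\hline
$\mathbf{(1,1,1,1,1)}$ & no\\
\hline
$(47,46,36,20,15,13,7)\to(36,20,15,13,7,1)\to(16,15,13,7,1)$ & yes\\
$\qquad\to(13,7,1,1)\to(6,1,1)\to(5,1)\to(4)$ & \\
\hline
$(6,5,1,1,1,1)\to\mathbf{(1,1,1,1,1)}$ & no\\
\hline
\end{tabular}
\vspace{2mm}
\caption{The test of Theorem~\ref{thm:kk}. Lists in bold have no heavy pair.}
\label{tab:runs}
\end{table}

\subsection{Simulation of constraint systems from the next level on}

One may hope for a similar rule for each $r\geq1$. We show that any such rule would also describe the sos hierarchy on all systems of equations
\begin{equation}\label{eq:csp}
\ell_1(x)=\cdots=\ell_m(x)=0,\qquad x\in\{\pm1\}^n,
\end{equation}
in which each $\ell_j$ is a signed sum of four distinct variables. Solvability of these systems is NP-complete~\cite{Sch}. We assume that every variable occurs. The encoding below is the usual one by digits~\cite{Kar}; the point is that it preserves the level exactly.

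\begin{theorem}\label{thm:universal}
From a system (\ref{eq:csp}) one can compute in polynomial time a list $a$ of positive integers with an odd sum that has the following property. For $3\le d\le n$, the list is $(d-2)$-sos-refutable if and only if no pseudo-expectation of level $d$ has all of $\ell_1,\ldots,\ell_m$ in its kernel.
\end{theorem}

\begin{proof}
Let $N=2n+1$ and $M=N+5$. With new variables $y_1,\ldots,y_N$, put
$$\ell(x,y)=\sum_{j=1}^mM^{m+1-j}\ell_j(x)+y_1+\cdots+y_N.$$
The coefficients of the $x_i$ are nonzero and even. Let $a$ list the absolute values of all coefficients, so that its sum is odd. Changing signs of variables maps pseudo-expectations to pseudo-expectations. By Theorem~\ref{thm:equiv}, it suffices to show that $\ell$ lies in some kernel of level $d$ if and only if $\ell_1,\ldots,\ell_m$ lie in a common one.

Suppose that $\ell_1,\ldots,\ell_m\in K(E_1)$. Theorem~\ref{thm:main} gives a pseudo-partition $E_2$ of level $d$ for $N$ ones. Define $E(x_Iy_J)=E_1(x_I)E_2(y_J)$. The moment matrix of $E$ is a principal submatrix of the Kronecker product of those of $E_1$ and $E_2$, so $E$ is a pseudo-expectation. Its kernel contains each $\ell_j$ and $\sum_iy_i$, and hence $\ell$.

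Conversely, let $\ell\in K(E)$, and assume inductively that $\ell_1,\ldots,\ell_{j-1}\in K(E)$. Subtracting multiples of these forms and rescaling, we get $\ell_j+e\in K(E)$, where the absolute values of the coefficients of $e$ sum to at most $\frac4{M-1}+\frac NM\le1$. After renaming and changing signs of variables, $\ell_j=x_1+x_2+x_3+x_4$. Lemma~\ref{lem:heavy} applies to each three-element set $S\subset\{1,2,3,4\}$, with $\gamma\geq3-1-1$. So $E(g_S^2)=0$ for these four sets. On the hypercube $\ell_j^2=4\sum_Sg_S^2$, and therefore $\ell_j\in K(E)$.
\end{proof}

\section{Higher order relaxations}\label{sec:higher}

Although Theorem~\ref{thm:universal} makes a simple general formula for $\lev(a)$ unlikely, the lower bound $\eta(a)$ is exact for large families. To see this, we show that sufficiently many heavy sets of size $d$ lead to a full refutation at the same level.

\begin{theorem}\label{thm:upper}
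Let $a_1\geq\cdots\geq a_n$ be infeasible, let $d\geq1$, and put $k=n-2d-1$. If $k<0$, or if the $d$-element set $\{1\}\cup\{k+2,\ldots,k+d\}$ is heavy, then $\lev(a)\le d$.
\end{theorem}

\begin{proof}
Suppose that $E$ is a pseudo-partition of level $d$. We pass to the $n-1$ variables $y_i=x_1x_i$, $2\le i\le n$. If $f(y)$ has degree at most $j$, then $x_1^jf\in P_j$ as a function of $x$, as one checks on monomials. In particular, $E$ is defined on all $f(y)$ of degree at most $2d$. Extend it linearly to all functions of $y$, and write the extension as
$$E(f)=\sum_{y\in\{\pm1\}^{n-1}}y_2\cdots y_n\,G(y)f(y).$$
We will show that $\deg G<n-1$. By (F1), this gives the contradiction $E(1)=0$.

Let $\lambda(y)=a_1+\sum_{i\geq2}a_iy_i=x_1\ell$, which has no zero on the hypercube. If $\deg f\le2d-1$, then $E(\lambda f)=E(\ell\cdot x_1^{2d-1}f)=0$ by (\ref{eq:kernel}). So (F1), in dimension $n-1$, gives
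\begin{equation}\label{eq:degF}
\deg(\lambda G)\le k.
\end{equation}
If $k<0$, this means that $G=0$ and we are done.

Let $k\geq0$. Expand $G=\sum_AG_A\prod_{i\in A}z_i$ in the variables $z_i=(1-y_i)/2$. We claim that $G_A=0$ whenever $|A|=k$. Let $I$ consist of the $d-1$ smallest indices in $\{2,\ldots,n\}\setminus A$. Then $a(I)\geq a_{k+2}+\cdots+a_{k+d}$, so $S=I\cup\{1\}$ is heavy and $g_S\in K(E)$ by Lemma~\ref{lem:heavy}. The function $x_1^{d-1}g_S$ is the indicator of the face
$$\Phi=\{y \mid y_i=1\text{ for all }i\in I\}.$$
If $\deg f\le d+1$, then (\ref{eq:kernel}) gives
$$\sum_{y\in\Phi}y_2\cdots y_n\,G(y)f(y)=E(g_S\cdot x_1^{d+1}f)=0.$$
The face $\Phi$ is a hypercube of dimension $n-d$. By (F1), the restriction of $G$ to $\Phi$ has degree at most $(n-d)-(d+1)-1=k-1$. This restriction is obtained by setting $z_i=0$ for $i\in I$, which leaves the monomial indexed by $A$ untouched. The claim follows.

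We can now write $G=G'+G''$, where the monomials of $G'$ in $z$ have degree less than $k$ and those of $G''$ have degree greater than $k$. The function $\lambda G''=\lambda G-\lambda G'$ has degree at most $k$ by (\ref{eq:degF}). It vanishes wherever at most $k$ of the $z_i$ are nonzero, so it is zero by (F2). As $\lambda$ has no zero, $G''=0$. Hence $\deg G<k<n-1$.
\end{proof}

The case $k<0$ says that $\lev(a)\le\lceil n/2\rceil$ for every infeasible instance. This also follows from the theorem of Fawzi, Saunderson and Parrilo~\cite{FSP} on quadratic forms that are nonnegative on the hypercube. The case $k\geq0$ is what allows us to meet the lower bound. Recall from Theorem~\ref{thm:equiv} that the least $r$ for which $a$ is $r$-sos-refutable is $\max\{\lev(a)-2,0\}$.

\begin{corollary}\label{cor:exact}
Let $a_1\geq\cdots\geq a_n$ be infeasible.
\begin{enumerate}
\item[(a)] Let $n\geq3$ be odd. Then $\lev(a)$ takes its largest possible value $(n+1)/2$ if and only if the $(n-1)/2$ largest numbers sum to less than $T/2$.
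\item[(b)] If at least $2n/3$ of the numbers are equal to $a_1$, then
$$\lev(a)=\Big\lfloor\frac{T}{2a_1}\Big\rfloor+1.$$
\item[(c)] If $a_1\le(1+\delta)a_n$, then $\eta(a)\le\lev(a)\le\eta(a)+\lceil\delta^2n\rceil$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $d=(n-1)/2$, so that $k=0$. If $\{1,\ldots,d\}$ is heavy, then $\lev(a)\le d$ by Theorem~\ref{thm:upper}. If not, then $\lev(a)>d$ by Theorem~\ref{thm:main}.

For (b), let $d$ be the stated value. Since $\eta(a)>T/(2a_1)$, we have $\lev(a)\geq d$. Moreover $d>T/(2a_1)\geq n/3$, so $k+d=n-d-1<2n/3$. If $k\ge0$, the set in Theorem~\ref{thm:upper} therefore has weight $da_1>T/2$. In either case $\lev(a)\le d$.

For (c), let $t=\lceil\delta^2n\rceil$ and $d=\eta(a)+t$. We may assume that $k\geq0$. From $2d>T/a_1\geq n/(1+\delta)$ we get $k\le\delta n$. The set in Theorem~\ref{thm:upper} is obtained from $\{1,\ldots,\eta(a)\}$ by adding $t+k$ indices and then removing $k$. Its weight exceeds
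$$T/2+(t+k)a_n-ka_1\geq T/2+(t-\delta k)a_n\geq T/2.\qedhere$$
\end{proof}

By part (a), a list of $n$ ones with $n\geq3$ odd is $r$-sos-refutable exactly when $r\geq(n-3)/2$. This answers the second problem of~\cite{AH} and matches the values reported there for $n=3,5,7$. For this one instance, the answer could also be obtained from Theorem~\ref{thm:equiv} together with~\cite{Gri,Lau,FSP}. Part (a) shows that the same level is needed throughout an open polyhedral cone around it, and for no other infeasible instance of length $n$.

The two bounds also show that typical instances are easier than the worst ones by a constant factor.

\begin{corollary}\label{cor:random}
Let the entries of $a$ be independent and uniform on $[0,1]$. With probability tending to one,
$$\Big(1-\frac1{\sqrt2}-o(1)\Big)n\le\lev(a)\le\Big(\frac1{\sqrt6}+o(1)\Big)n.$$
\end{corollary}

\begin{proof}
The instance is almost surely infeasible. By the Glivenko--Cantelli theorem, with probability tending to one the sorted entries satisfy $a_i=1-i/n+o(1)$ uniformly in $i$. Then $T/2=(\frac14+o(1))n$. Let $d=\lfloor\alpha n\rfloor$ with $0<\alpha<\frac12$ fixed. The $d$ largest numbers weigh $(\alpha-\alpha^2/2+o(1))n$, which is less than $T/2$ if $\alpha<1-1/\sqrt2$. The set in Theorem~\ref{thm:upper} weighs $(3\alpha^2/2+o(1))n$, which is more than $T/2$ if $\alpha>1/\sqrt6$. Now apply Theorems~\ref{thm:main} and~\ref{thm:upper}.
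\end{proof}

\subsection{Open problems}

Corollary~\ref{cor:random} places the refutation degree $2\lev(a)$ of a large random instance between $0.585n$ and $0.817n$. Our methods do not close this gap.

\medskip
\noindent\textbf{Open Problem 1.} For uniform weights on $[0,1]$, does $\lev(a)/n$ converge in probability? If so, is the limit $1-1/\sqrt2$?

\medskip
Lemma~\ref{lem:merge} shows that $\lev(a)\geq\eta(b)$ for every list $b$ obtained from $a$ by repeatedly replacing two entries with their sum or difference. By Theorem~\ref{thm:kk}, such lists account for every failure of the relaxation at level two.

\medskip
\noindent\textbf{Open Problem 2.} Is there a $\delta>0$ such that $\lev(a)=\max_b\eta(b)$ for every infeasible instance with entries in $[1,1+\delta]$?

\end{document}
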